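# Greedy Sampling Pays Only for Non-Concavity in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy sampling, which plays the KL-regularized optimal policy of the current estimate, has logarithmic regret in reinforcement learning from human feedback (RLHF). For general model classes, however, the known bounds are exponential in the inverse regularization strength $\eta$. This work shows that $\eta$ can be replaced in the exponent by the distance $b$ of the optimal policy class from log-concavity. The distance may be measured in any latent representation, which the learner need not know. One always has $b\le\eta$, and $b=0$ for concave rewards under a log-concave reference policy.

Under both the general preference model and the Bradley-Terry model, greedy sampling from a weighted average of $N$ candidate models has regret $O(\eta^2e^{2b}\log N)$, with no dependence on the horizon, dimension, eluder dimension or coverage. In the worst case every algorithm suffers $\Omega(\eta^2e^{\Omega(b)}\log N)$, so greedy sampling is minimax optimal at $b=0$. There it can be exponentially better than maximum likelihood, Thompson sampling and optimism over a confidence set. Finally, for long responses, its regret is subexponential for all concave rewards if and only if the large-deviation rate function of the reference policy is convex.

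## 1 Introduction

RLHF improves a reference policy using pairwise comparisons, while a KL penalty of weight $1/\eta$ keeps the new policy near the old one (Ouyang et al., 2022). Practical pipelines mostly fit a preference model, optimize against it, and repeat. Most theoretical designs add explicit exploration (Ye et al., 2024; Xie et al., 2024; Zhao et al., 2025).

Wu et al. (2025) showed that exploration can be dropped. Every candidate optimal policy is within a factor $e^{\eta}$ of the reference policy, so greedy sampling already has logarithmic regret. Their bounds carry a factor $e^{O(\eta)}$, and they asked whether it is necessary. Wang et al. (2026) lowered the exponent and removed the eluder dimension. The picture from these works is that greedy sampling suits small $\eta$ and optimism suits large $\eta$.

This picture has two gaps. First, a likelihood-ratio argument says little once the optimal policy is many nats away from the reference, which is when fine-tuning matters. Second, exponential examples exist (Xie et al., 2024; Nan et al., 2026), but they do not identify which problems are hard. The polynomial guarantees for greedy methods that we know of assume some form of coverage (Lee et al., 2026; Kim et al., 2026).

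Our results support the following statement:

> ***The exponential cost of greedy sampling is a cost of non-concavity. Without it, greedy sampling is minimax optimal.***

The contributions are as follows.

- We define the *concavity defect* $b\in[0,\eta]$ of a problem. We prove that greedy sampling from an averaged estimate has regret $O(\eta^2e^{2b}\log(N/\delta))$ for all horizons at once, under both preference models and for adversarial contexts (Theorems 1 and 2). The main tool is a dimension-free inequality that bounds the suboptimality of a greedy policy by its own on-policy prediction error (Lemma 1).

- We prove a lower bound $\Omega(\eta^2e^{b/2}\log N)$ for every algorithm and every $b\le\eta/8$ (Theorem 3). For log-concave policy classes the minimax regret is therefore $\Theta(\eta^2\log N)$, and exploration cannot improve its order.

- The usual comparison with optimism can be reversed. On one class with $b=0$, our algorithm has total regret $O(\eta^3)$. Maximum likelihood, Thompson sampling, optimism over a confidence set and offline learning from reference data all need $e^{\Omega(\eta)}$ comparisons there (Theorem 4).

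- Concavity is also necessary. For long responses, the algorithm avoids exponential regret on all concave reward classes exactly when the reference policy has a convex rate function (Theorem 5).

## 2 Problem Formulation and Preliminaries

We use the KL-regularized contextual bandit of Wu et al. (2025), with reference policy $\pi_0$ and a standard Borel action space $\mathcal A$. In round $t$ a context $x_t\sim d_t$ arrives, where $d_t$ may depend on the past. The learner draws $a_t^1\sim\hat\pi_t(\cdot|x_t)$, chooses a second action $a_t^2$, and observes $y_t\sim\mathrm{Ber}(P^*(x_t,a_t^1,a_t^2))$.

**Preference model.** In the general preference model (GP), $P^*$ is any $[0,1]$-valued function with $P^*(x,a,a')+P^*(x,a',a)=1$. In the Bradley-Terry model (BT), $P^*(x,a,a')=\sigma(R^*(x,a)-R^*(x,a'))$, where $\sigma$ is the logistic function and $R^*$ takes values in $[0,1]$.

**Learning objective.** Fix a context and omit it from the notation. Write
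$$V(\pi,f)=\mathbb E_\pi f-\eta^{-1}\mathrm{KL}(\pi\|\pi_0).$$
The suboptimality gaps of a policy are
$$\Delta_{\rm BT}(\pi|x)=\sup_{\pi'}V(\pi',R^*)-V(\pi,R^*),$$
$$\Delta_{\rm GP}(\pi|x)=\tfrac12-\inf_{\pi'}\Big\{P^*(\pi,\pi')-\eta^{-1}\mathrm{KL}(\pi\|\pi_0)+\eta^{-1}\mathrm{KL}(\pi'\|\pi_0)\Big\}.$$
A policy with $\Delta_{\rm GP}=0$ is a Nash equilibrium (NE) policy. In both models,
$$\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E_{x\sim d_t}\,\Delta(\hat\pi_t|x).$$
The case $d_t\equiv d_0$ is the regret of Wu et al. (2025).

**Notation.** A policy in an argument of $P$ denotes expectation over that argument. For $f:\mathcal A\to[0,1]$, the Gibbs policy is $\pi_f=\pi_0e^{\eta f}/Z_f$. Asymptotic statements assume $\eta\ge1$. All maps chosen by a learner are taken to be measurable.

## 3 Properties of the Optimal Policy Class

Both gaps are KL divergences to a Gibbs policy. This is standard, and Appendix B includes a proof.

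**Proposition 1 (Gaps and Equilibria).** We have $\Delta(\pi|x)=\eta^{-1}\mathrm{KL}(\pi\|\pi_f)$, where $f=R^*$ under BT and $f=P^*(\cdot,\pi)$ under GP. Every preference model $P$ has an NE policy, and it satisfies $\pi=\pi_{P(\cdot,\pi)}$.

We now describe the shape of the Gibbs policies. A function $W$ on a convex set is *$b$-concave* if
$$\sum_i\lambda_iW(z_i)\le W\Big(\sum_i\lambda_iz_i\Big)+b$$
for every finite convex combination.

**Definition 1 (Concavity Defect).** A *lift* of $\pi_0$ consists of a convex set $K\subseteq\mathbb R^m$, a probability density $\mu:K\to(0,\infty)$, and a measurable map $\Psi:K\to\mathcal A$ that sends $\mu$ to $\pi_0$. A family $\mathcal F$ of functions $\mathcal A\to[0,1]$ has *defect at most $b$* if, for some lift,
$$W_f:=\log\mu+\eta\, f\circ\Psi\quad\text{is $b$-concave for every } f\in\mathcal F .$$

The dimension $m$ is arbitrary. The condition is affine in $f$, so **adding averages of members of $\mathcal F$ does not increase the defect**.

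**Proposition 2 (Examples).**

(a) Every family has defect at most $\eta$.

(b) Let $\phi$ map $\mathcal A$ onto a convex set $\mathcal Z\subseteq\mathbb R^k$, and let $\phi(a)$ have a positive log-concave density on $\mathcal Z$ under $\pi_0$. Suppose each $f\in\mathcal F$ satisfies $0\le r_f\circ\phi-f\le\zeta$ for some concave $r_f$. Then the defect is at most $\eta\zeta$.

(c) Let $\phi$ map $\mathcal A$ into a convex body that is split into finitely many Borel cells $C$ of positive volume. Suppose that, for some convex $U$,
$$\Big|\log\frac{\pi_0(\phi\in C)}{\mathrm{vol}(C)}+U(z)\Big|\le\alpha\quad\text{for all cells $C$ and all } z\in C.$$
Suppose each $f$ equals $r_f\circ\phi$, where $r_f$ is concave and varies by at most $\omega$ on each cell. Then the defect is at most $2(\alpha+\eta\omega)$.

(d) Let $\pi_0$ generate $n\ge2$ i.i.d. tokens from $k$ categories with fixed positive probabilities. Let each $f$ be a concave 1-Lipschitz function of the category frequencies. Then the defect is $O(\log n+\eta/n)$, with constants depending on $k$ and the probabilities.

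The central property is the following.

**Lemma 1 (On-Policy Error Controls the Gap).** If $\{f,\hat f\}$ has defect at most $b$, then
$$\eta^{-1}\mathrm{KL}(\pi_{\hat f}\|\pi_f)\le\Gamma\cdot\mathrm{Var}_{\pi_{\hat f}}(f-\hat f),\qquad \Gamma:=\eta(4\eta+1)e^{2b+1}.$$

The variance is taken under the policy that the learner plays. When $b=0$, the two policies can still have likelihood ratio $e^{\Omega(\eta)}$, yet $\Gamma=O(\eta^2)$. A large error in a region that the policy never visits forces a visible error in the region that it does visit.

The coefficient $2$ in the exponent is sharp. Take an event $E$ with $\pi_0(E)=e^{-b}$, where $b\le\eta/2$, and let $f=\frac12+\frac b\eta1_E$ and $\hat f=\frac12-\frac b\eta1_E$. As $b\to\infty$, the KL divergence tends to $\log2$, while $\eta^2$ times the variance is of order $b^2e^{-2b}$.

## 4 Greedy Sampling for Online Learning

### 4.1 Algorithm Design

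The learner has a class $\{P_\theta\}_{\theta\in\Theta}$ under GP, or $\{R_\theta\}_{\theta\in\Theta}$ under BT. Let $\ell_t(\theta)$ be the probability that model $\theta$ gives to the observed label $y_t$.

**Algorithm 1: Online RLHF with Averaged Greedy Sampling**

Start with uniform weights $w_1$ on $\Theta$. For $t=1,2,\dots$:

1. Under GP, let $\hat\pi_t$ be the NE policy of $\hat P_t=\mathbb E_{\theta\sim w_t}P_\theta$. Under BT, let $\hat\pi_t$ be the Gibbs policy of $\hat R_t=\mathbb E_{\theta\sim w_t}R_\theta$.
2. Observe $x_t$, draw $a_t^1,a_t^2$ independently from $\hat\pi_t(\cdot|x_t)$, and observe $y_t$.
3. Set $w_{t+1}(\theta)\propto w_t(\theta)\,\ell_t(\theta)^{1/3}$.

The algorithm has no bonus, confidence set or tuning parameter. It uses neither the lift nor $b$.

It differs from the algorithm of Wu et al. (2025) in two ways. Both actions are on-policy, and the estimate is a likelihood-weighted average instead of the maximum likelihood estimate (MLE). Theorem 4 shows that the second change is essential.

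### 4.2 Theoretical Analysis

**Assumption 1.** The class has $N<\infty$ members and contains the true model.

The *defect of the class* is at most $b$ if, for every context $x$, the following family has defect at most $b$:
$$\mathcal F_x=\{P_\theta(x,\cdot,a'):\theta\in\Theta,\ a'\in\mathcal A\}\ \text{ under GP},\qquad \mathcal F_x=\{R_\theta(x,\cdot):\theta\in\Theta\}\ \text{ under BT}.$$
The lift may depend on $x$. By Proposition 2(a), $b=\eta$ is always allowed.

**Theorem 1 (Online, General Preference Model).** Let Assumption 1 hold and let the defect be at most $b$. With probability at least $1-\delta$, for all $T$ simultaneously, Algorithm 1 satisfies
$$\mathrm{Regret}_{\rm GP}(T)\le3\,\Gamma\log(N/\delta)=O\big(\eta^2e^{2b}\log(N/\delta)\big).$$

Zero defect allows cyclic preferences. For example, take a log-concave $\pi_0$ and $[0,1]$-valued models
$$P(a,a')=\tfrac12+r(a)-r(a')+a^\top Sa',$$
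with $r$ concave and $S$ skew-symmetric. Even with $b=\eta$, the theorem improves on the eluder-free bound $O(\eta e^{3\eta}\log T\log(NT/\delta))$ of Wang et al. (2026).

**Proof sketch.** Let $\hat f=\hat P_t(\cdot,\hat\pi_t)$ and $f=P^*(\cdot,\hat\pi_t)$. By Proposition 1, the gap is $\eta^{-1}\mathrm{KL}(\pi_{\hat f}\|\pi_f)$.

Earlier analyses join $\hat f$ to $f$ by a straight line and pay for a change of measure. We instead *clip* one density by the other. Take $b=0$, let $p$ be the lifted density of $\pi_{\hat f}$, and let $q=pe^g$, where $g$ is the centered version of $\eta(f-\hat f)$. Define
$$\Phi(u)=\int\min\{q,\ e^up\}.$$
The integrand is jointly log-concave in $u$ and the integration variable, so $\log\Phi$ is concave by Prékopa's theorem.

For $u\ge2\eta$, $\log\Phi(u)$ equals the KL divergence. At $u=1$ the integrand is at most $ep$, so the value and slope of $\log\Phi$ are controlled by the on-policy variance. A concave function lies below its tangent, and this gives Lemma 1.

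A standard exponential-weights argument then bounds the total on-policy squared error by $3\log(N/\delta)$. The full proofs are in Appendices B and C. ∎

**Theorem 2 (Online, Bradley-Terry Model).** Let Assumption 1 hold and let the defect be at most $b$. With probability at least $1-\delta$, for all $T$ simultaneously, Algorithm 1 satisfies
$$\mathrm{Regret}_{\rm BT}(T)\le39\,\Gamma\log(N/\delta).$$
If $a_t^2$ is drawn from $\pi_0$ instead, the bound holds with $78$ in place of $39$.

Both gaps are convex in the policy. With i.i.d. contexts, the average of the played policies is therefore $\varepsilon$-optimal after $O(\Gamma\log(N/\delta)/\varepsilon)$ comparisons. In the token model of Proposition 2(d) with $\eta=\Theta(n)$, the regret is $n^{O(1)}\log(N/\delta)$, whereas likelihood-ratio arguments give $e^{O(n)}$.

**Corollary 1 (Linearly Parameterized Classes).** Let $\Theta\subset\mathbb R^k$ be a convex body that contains the true parameter, and let $P_\theta$ or $R_\theta$ be affine in $\theta$. Then Theorems 1 and 2 hold with $\log N$ replaced by $1+k\log(T+1)$.

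## 5 Optimality of Greedy Sampling

The results of this section are proved in Appendix D.

### 5.1 Minimax Lower Bound

**Theorem 3 (Lower Bound, Both Preference Models).** There are universal constants $c,\eta_0>0$ with the following property. Let $\eta\ge\eta_0$, $0\le b\le\eta/8$ and $N\ge\eta^8e^{2b}$. Under either preference model, there is a problem with i.i.d. contexts, $N$ models and defect at most $b$, on which every algorithm satisfies
$$\max_\theta\ \mathbb E_\theta\,\mathrm{Regret}(T)\ge c\min\{T,\ \eta^2e^{b/2}\log N\}\qquad\text{for all }T.$$
The algorithm may know the lift and may choose its second action arbitrarily, at no cost.

For $\eta/8<b\le\eta$, apply the theorem with $\eta/8$. For large $\eta$, $N$ and $T$, the minimax regret at defect $b$ thus lies between $c\eta^2e^{b/16}\log N$ and $C\eta^2e^{2b}\log N$, for a universal $C$. When $b=O(1)$, Algorithm 1 is optimal up to a constant factor.

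### 5.2 Comparison with Optimism and Offline Learning

Call a BT algorithm an *envelope algorithm* if, given the past, each of its actions is drawn either from $\pi_0$ or from the Gibbs policy of $\max_{\theta\in S}R_\theta$. The nonempty set $S\subseteq\Theta$ may be chosen freely for each action. This includes:

- greedy sampling from the MLE, as in Wu et al. (2025);
- Thompson sampling;
- playing the most optimistic model of a confidence set, or the pointwise upper envelope of that set;
- any offline method, pessimistic or not, whose data come from $\pi_0$.

**Theorem 4 (Exponential Separation, Bradley-Terry Model).** For every sufficiently large $\eta$ there is a single-context problem in dimension $O(\eta)$, with a log-concave reference policy and $N=e^{\Theta(\eta)}$ concave rewards, such that the following holds. If the true reward is uniform on the class, any policy computed by an envelope algorithm from $T\le N/16$ comparisons has expected gap at least $1/250$.

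On the same problem, Algorithm 1 has expected total regret $O(\eta^3)$ by Theorem 2. In the construction, each model prefers its own corner of the action space, and visiting that corner tests only that model. Averaging the models escapes this one-at-a-time search.

### 5.3 Necessity of Concavity

Consider single-context problems indexed by a response length $n$. Each has a reference policy and a feature map $\phi_n$ into a fixed convex body $\mathcal Z\subset\mathbb R^k$. Let $\nu_n$ be the law of $\phi_n$ under the reference policy.

Assume a large deviation principle with a continuous rate function $I:\mathcal Z\to[0,\infty)$. That is, for every Borel $C\subseteq\mathcal Z$,
$$-\inf_{C^\circ}I\le\liminf_n\tfrac1n\log\nu_n(C)\le\limsup_n\tfrac1n\log\nu_n(C)\le-\inf_{\bar C}I,$$
with interiors taken relative to $\mathcal Z$. Let $\eta=\beta n$, which corresponds to a fixed KL penalty per token. A finite set $\mathcal C$ of continuous concave functions $\mathcal Z\to[0,1]$ defines the BT class $\{r\circ\phi_n:r\in\mathcal C\}$.

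**Theorem 5 (Dichotomy, Bradley-Terry Model).**

(i) If $I$ is convex, then for every $\beta>0$ and every $\mathcal C$, Algorithm 1 has $\mathbb E\,\mathrm{Regret}(\infty)\le e^{o(n)}$.

(ii) If $I$ is not convex, there are $\beta,c>0$, a two-element set $\mathcal C$ and a true reward in it for which Algorithm 1 has $\mathbb E\,\mathrm{Regret}(\infty)\ge e^{cn}$ for all large $n$.

Token frequencies of an i.i.d. source with full support fall under (i). Those of a mixture of two different such sources fall under (ii).

## 6 Related Works

**Greedy sampling in RLHF.** The closest works are Wu et al. (2025) and Wang et al. (2026). Both use the bounded likelihood ratio between Gibbs policies, which Lemma 1 replaces. Lee et al. (2026) obtain polynomial dependence on $\eta$ for generalized bilinear preferences, given an exploration policy with feature coverage. Kim et al. (2026) study how coverage improves under on-policy preference learning.

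**Exploration in RLHF.** Optimistic algorithms achieve regret of order $\eta\,d_{\rm elu}\log(NT)$, where $d_{\rm elu}$ is an eluder dimension. This is due to Zhao et al. (2025) for reward feedback and Nan et al. (2026) for general preferences. Pedramfar and Ravanbakhsh (2026) also study posterior sampling for Gibbs targets. Xie et al. (2024), Foster et al. (2025) and Nan et al. (2026) give exponential lower bounds for passive exploration. Those bounds concern instances without a concavity assumption.

**Convex bandits and log-concavity.** Exploring on the basis of the posterior mean of a convex loss is an idea from bandit convex optimization (Bubeck and Eldan, 2016; Lattimore, 2020). That literature treats the unregularized objective, designs special exploration distributions, and pays for the dimension (Bakhtiari et al., 2026). The construction in Theorem 4 is modeled on the failure of Thompson sampling in high-dimensional convex bandits found by Bakhtiari et al. (2025).

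Meckes and Meckes (2014) compare distances between log-concave measures, with dimension-dependent constants. Dehaene (2019) uses the variance of a log-likelihood ratio as a proxy for KL divergence in Laplace approximation. Koehler et al. (2023) relate the efficiency of score matching to the absence of bottlenecks, which is similar in spirit to Theorem 5.

**Online estimation.** Reducing regret to online prediction error follows Foster and Rakhlin (2020). Lemma 2 combines exponential weights for exp-concave losses (Cesa-Bianchi and Lugosi, 2006; Hazan et al., 2007) with the exponential-moment method of Zhang (2006). We claim no novelty for that step.

## 7 Conclusion

Greedy sampling does not need the optimal policy to stay close to the reference policy. It is enough that the candidate policies are nearly log-concave in some representation. In the log-concave case, averaging the candidate models and acting greedily attains the minimax regret $\Theta(\eta^2\log N)$ under both preference models, and can be exponentially better than optimism over a confidence set.

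## A Discussions

### A.1 Limitations and Future Directions

- The defect determines the worst-case regret only up to a constant factor in the exponent. An individual class with a large defect may still be easy.
- Theorem 4 does not cover every exploration scheme. In particular, it does not cover symmetric-width bonuses or uncertainty-maximizing second actions.
- Whether a given language model and reward class have small defect is an empirical question that we do not address.
- The results are statistical. They assume exact model averaging and exact computation of the greedy policy.

### A.2 Comparison to Related Works

The table lists regret bounds under general preferences, omitting constants and $\delta$. The bound of Nan et al. remains better than ours when $d_{\rm elu}$ is small compared with $\eta e^{2b}$.

| Work | Method | Regret |
|---|---|---|
| Wu et al. (2025) | greedy, MLE | $\eta^3e^{9\eta}d_{\rm elu}\log(NT)$ |
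| Wang et al. (2026) | greedy, MLE | $\eta\min\{e^{3\eta}\log T,\ e^{\eta}d_{\rm elu}\}\log(NT)$ |
| Nan et al. (2026) | exploration bonus | $\eta\,d_{\rm elu}\log(NT)$ |
| Theorem 1 | greedy, averaged | $\eta^2e^{2b}\log N$ |
| Theorem 3 | lower bound, $b\le\eta/8$ | $\eta^2e^{b/2}\log N$ |

## B Optimal Policy Class and Value Decomposition

Facts E1–E6 are stated in Appendix E.

**Proof of Proposition 1.** Direct substitution gives
$$V(\pi,f)=\eta^{-1}\log Z_f-\eta^{-1}\mathrm{KL}(\pi\|\pi_f),$$
which proves the BT identity.

Under GP, let $f=P^*(\cdot,\pi)$. Then $P^*(\pi,\pi')=1-\mathbb E_{\pi'}f$ and $\mathbb E_\pi f=\frac12$. Hence $\Delta_{\rm GP}(\pi|x)=\sup_{\pi'}V(\pi',f)-V(\pi,f)$, and the GP identity follows. In particular, the NE policies are exactly the stated fixed points.

For existence, let $D\subset L^2(\pi_0)$ be the closed, bounded, convex set of densities with values in $[e^{-\eta},e^\eta]$. The map $h\mapsto P(\cdot,h\pi_0)$ is an integral operator with bounded kernel, so it is compact. The map $f\mapsto e^{\eta f}/Z_f$ is $L^2$-Lipschitz on $[0,1]$-valued functions and takes values in $D$. Their composition has a fixed point by Schauder's theorem. ∎

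**Proof of Proposition 2.** The sum of a concave function and a function with values in an interval of length $b$ is $b$-concave. We use this in each part.

(a) Take $\mu$ uniform on $(0,1)$ and $\Psi$ from Fact E3. Then $W_f$ takes values in $[0,\eta]$.

(b) Take $K=\mathcal Z\times(0,1)$, and let $\mu(z,u)$ be the density of $\phi$ at $z$. By Fact E3, choose $\Psi(z,\cdot)$ to generate the conditional law of $a$ given $\phi(a)=z$. Then $\phi(\Psi(z,u))=z$ almost everywhere. Since $\phi$ is onto, we can change $\Psi$ on a null set so that this holds everywhere. Now $W_f$ is the concave function $\log\mu+\eta r_f$ plus a term in $[-\eta\zeta,0]$.

(c) Let $K$ be the product of the body with $(0,1)$. For $z$ in a cell $C$, put $\mu(z,u)=\pi_0(\phi\in C)/\mathrm{vol}(C)$ and $\Psi(z,u)=\Psi_C(u)$. Here $\Psi_C$ takes values in $\phi^{-1}(C)$ and generates $\pi_0(\cdot\mid\phi\in C)$. Then $W_f$ is within $\alpha+\eta\omega$ of the concave function $-U+\eta r_f$.

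(d) Split the simplex into the Voronoi cells of the attainable frequency vectors. Each cell has diameter $O(1/n)$ and volume $\Theta(n^{-(k-1)})$. Let $I$ be the KL divergence to the category distribution. It is convex and varies by $O(n^{-1}\log n)$ on each cell. By Fact E4, part (c) applies with $U=nI$, $\alpha=O(\log n)$ and $\omega=O(1/n)$. ∎

**Proof of Lemma 1.** Fix the lift and let $p=e^{W_{\hat f}}/Z_{\hat f}$. This is a probability density on $K$, and $\Psi$ sends it to $\pi_{\hat f}$. Write $\mathbb E$ and $\mathbb P$ for expectation and probability under $p$. Define
$$g=\eta(f-\hat f)\circ\Psi-\mathbb E\big[\eta(f-\hat f)\circ\Psi\big],\qquad q=pe^g,\qquad v=\mathbb Eg^2,\qquad \kappa=e^{2b+1}.$$
Then $\mathbb Eg=0$, $|g|\le2\eta$ and $\mathrm{KL}(\pi_{\hat f}\|\pi_f)=\log\mathbb Ee^g$. Since $v=\eta^2\mathrm{Var}_{\pi_{\hat f}}(f-\hat f)$, it suffices to prove
$$\log\mathbb Ee^g\le(4\eta+1)\kappa v.\tag{1}$$
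If $v>1$, this follows from $g\le2\eta$. Assume $v\le1$.

*Step 1: log-concave majorants.* For a $b$-concave $W$, let $\bar W(z)$ be the supremum of $\sum_i\lambda_iW(z_i)$ over finite convex combinations with $\sum_i\lambda_iz_i=z$. Then $\bar W$ is concave and $W\le\bar W\le W+b$.

Up to additive constants, $\log p=W_{\hat f}$ and $\log q=W_f$. So there are log-concave functions $\bar p,\bar q$ on $K$ with
$$p\le\bar p\le e^bp,\qquad q\le\bar q\le e^bq.$$
A minimum of concave functions is concave. Hence $(z,u)\mapsto\min\{\bar q(z),e^u\bar p(z)\}$ is log-concave on $K\times\mathbb R$. By Fact E1, the finite positive function
$$\Phi(u)=\int_K\min\{\bar q,\ e^u\bar p\}\,dz$$
is log-concave.

*Step 2: value and slope at $u_0=b+1$.* First,
$$\Phi(u_0)\ge\int\min\{q,p\}=\mathbb Ee^{\min(g,0)}\ge1-\tfrac12\mathbb E|g|\ge\tfrac12 .$$
By dominated convergence, the right derivative is
$$\Phi'_+(u_0)=\int e^{u_0}\bar p\;1\{\bar q>e^{u_0}\bar p\}.$$
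On this set, $e^bpe^g\ge\bar q>e^{b+1}p$, so $g>1$. Also $e^{u_0}\bar p\le\kappa p$. Therefore
$$\Phi'_+(u_0)\le\kappa\,\mathbb P(g>1)\le\kappa v.$$

*Step 3: extrapolation to $u_1=u_0+2\eta$.* Concavity of $\log\Phi$ gives
$$\Phi(u_1)\le\Phi(u_0)\exp\big(2\eta\kappa v/\Phi(u_0)\big).$$
For $A\ge0$, the map $s\mapsto s(e^{A/s}-1)$ is nonincreasing on $(0,\infty)$. Since $\Phi(u_0)\ge\frac12$,
$$\Phi(u_1)-\Phi(u_0)\le\tfrac12\big(e^{4\eta\kappa v}-1\big).$$
On the other hand, $\bar q\le e^{b+2\eta}p\le e^{u_1}\bar p$, so $\Phi(u_1)=\int\bar q$. Thus
$$\Phi(u_1)-\Phi(u_0)=\int(\bar q-e^{u_0}\bar p)_+\ge\int(q-\kappa p)_+=\mathbb E(e^g-\kappa)_+ .$$

*Step 4: the clipped part.* For all real $s$,
$$\min\{e^s,\kappa\}\le1+s+\kappa s^2/2.$$
For $s\le\log\kappa$ this is Taylor's theorem. For larger $s$, the left side is constant and the right side increases. Taking expectations and adding Step 3,
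$$\mathbb Ee^g\le1+\tfrac{\kappa v}2+\tfrac12\big(e^{4\eta\kappa v}-1\big)\le e^{4\eta\kappa v}+\tfrac{\kappa v}2\le e^{(4\eta+1)\kappa v}.$$
This proves (1). ∎

## C Proofs for Online RLHF with Greedy Sampling

Under BT, write $\hat P_t(x,a,a')=\sigma(\hat R_t(x,a)-\hat R_t(x,a'))$. In both models, let $\mathcal H_{t-1}$ be the history before round $t$, and set
$$\epsilon_t=\mathbb E\big[(\hat P_t-P^*)^2(x_t,a_t^1,a_t^2)\ \big|\ \mathcal H_{t-1}\big].$$

**Lemma 2 (Cumulative Prediction Error).** Under Assumption 1, for any way of choosing the actions, with probability at least $1-\delta$,
$$\sum_{t\le T}\epsilon_t\le3\log(N/\delta)\qquad\text{for all }T.$$

**Proof.** Let $\hat\ell_t$ and $\ell_t^*$ be the probabilities of $y_t$ under $\hat P_t$ and $P^*$. Put $\xi_t=(\hat\ell_t/\ell_t^*)^{1/3}$.

The function $u^{1/3}$ is concave on $[0,1]$. The function $\sigma(u)^{1/3}$ is concave on $[-1,1]$, because its second derivative has the sign of $1-4\sigma(u)$. In both models, Jensen's inequality therefore gives $\hat\ell_t^{1/3}\ge\mathbb E_{\theta\sim w_t}\ell_t(\theta)^{1/3}$. The product of the right sides telescopes, so
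$$\prod_{t\le T}\xi_t\ \ge\ \mathbb E_{\theta\sim w_1}\prod_{t\le T}\Big(\frac{\ell_t(\theta)}{\ell_t^*}\Big)^{1/3}\ \ge\ \frac1N.\tag{2}$$

For $r,s\ge0$, the AM–GM inequality gives
$$r^{1/3}s^{2/3}\le\tfrac13s+\tfrac23\sqrt{rs}=\tfrac13r+\tfrac23s-\tfrac13(\sqrt r-\sqrt s)^2.$$
Also $(\sqrt r-\sqrt s)^2\ge(r-s)^2/(2(r+s))$. For $r,s\in[0,1]$, this implies
$$(\sqrt r-\sqrt s)^2+(\sqrt{1-r}-\sqrt{1-s})^2\ge(r-s)^2.$$
Summing over the two labels, we obtain $\mathbb E[\xi_t\mid\mathcal H_{t-1}]\le1-\epsilon_t/3\le e^{-\epsilon_t/3}$.

Hence $\prod_{t\le T}\xi_te^{\epsilon_t/3}$ is a nonnegative supermartingale starting at $1$. By Fact E2, with probability at least $1-\delta$ it never exceeds $1/\delta$. Combining this with (2) proves the lemma. ∎

### C.1 General Preference Model

**Proof of Theorem 1.** Fix $t$ and $x$. Let $\hat f=\hat P_t(x,\cdot,\hat\pi_t)$ and $f=P^*(x,\cdot,\hat\pi_t)$. Both are averages of members of $\mathcal F_x$, so $\{f,\hat f\}$ has defect at most $b$.

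By Proposition 1, $\hat\pi_t=\pi_{\hat f}$ and the gap equals $\eta^{-1}\mathrm{KL}(\pi_{\hat f}\|\pi_f)$. Lemma 1 and Jensen's inequality give
$$\Delta_{\rm GP}(\hat\pi_t|x)\le\Gamma\,\mathbb E_{a\sim\hat\pi_t}(f-\hat f)^2(a)\le\Gamma\,\mathbb E_{a,a'\sim\hat\pi_t}(P^*-\hat P_t)^2(x,a,a').$$
The average of the right side over $x\sim d_t$ is $\Gamma\epsilon_t$. Sum over $t$ and apply Lemma 2. ∎

### C.2 The Bradley-Terry Model

**Proof of Theorem 2.** Fix $t$ and $x$, and let $D=\hat R_t(x,\cdot)-R^*(x,\cdot)$. Proposition 1 and Lemma 1 give $\Delta_{\rm BT}(\hat\pi_t|x)\le\Gamma\,\mathrm{Var}_{\hat\pi_t}(D)$.

On $[-1,1]$ we have $\sigma'\ge e/(1+e)^2>26^{-1/2}$. Therefore
$$(D(a)-D(a'))^2\le26\,(\hat P_t-P^*)^2(x,a,a').$$
For independent $a,a'\sim\hat\pi_t$, the left side has mean $2\,\mathrm{Var}_{\hat\pi_t}(D)$. If instead $a'\sim\pi_0$, its mean is at least $\mathrm{Var}_{\hat\pi_t}(D)$. The regret in round $t$ is thus at most $13\Gamma\epsilon_t$ or $26\Gamma\epsilon_t$, respectively. Apply Lemma 2. ∎

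Integrating over $\delta$ shows that both theorems hold in expectation, with $1+\log N$ in place of $\log(N/\delta)$.

**Proof of Corollary 1.** Only the last inequality in (2) changes. The set $\theta^*+(\Theta-\theta^*)/(T+1)$ has $w_1$-mass $(T+1)^{-k}$. Each map $\theta\mapsto\ell_t(\theta)^{1/3}$ is concave and nonnegative, so on this set it is at least $\frac T{T+1}(\ell_t^*)^{1/3}$. The middle term of (2) is therefore at least $e^{-1}(T+1)^{-k}$. ∎

## D Proofs for the Optimality of Greedy Sampling

### D.1 Proof of Theorem 3

The instance is a sparse linear bandit whose good coordinate is redrawn with every context. Throughout, $\eta_0$ is a sufficiently large constant.

*The instance.* Put
$$\lambda=\eta/4,\qquad \zeta=2b/\eta,\qquad \psi(u)=(u-\zeta)_+,\qquad M=\lfloor\lambda^2e^{b/2}/16\rfloor .$$
Note that $N\ge M^4$. The action space is the convex body
$$\mathcal A=\Big\{a\in[0,\infty)^M:\ \sum_{i}\psi(a(i))^2\le1\Big\}.$$
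Let $\pi_0$ be the law of $M$ independent exponential variables of rate $\lambda$, conditioned on $\mathcal A$. Contexts are uniformly random functions $x:[N]\to[M]$. For $\theta\in[N]$, let
$$R_\theta(x,a)=\tfrac12\psi\big(a(x(\theta))\big)\in[0,\tfrac12].$$
Under GP, use $P_\theta(x,a,a')=\frac12+R_\theta(x,a)-R_\theta(x,a')$. By Proposition 1, the GP gap then equals the BT gap.

For $u\ge0$, $\psi(u)-(u-\zeta)\in[0,\zeta]$. With the identity lift, each $W_f$ is therefore an affine function plus a term in $[0,b]$. The defect is at most $b$ in both models.

*The optimal value.* Fix $i=x(\theta)$ and consider
$$E=\Big\{\tfrac12\le\psi(a(i))\le\tfrac34,\quad \sum_{j\ne i}\psi(a(j))^2\le\tfrac7{16}\Big\}\subseteq\mathcal A .$$
Under the product law, each $\psi(a(j))^2$ has mean $2e^{-b/2}/\lambda^2$, so their sum has mean at most $\frac18$. By independence and Markov's inequality,
$$\pi_0(E)\ge e^{-\lambda(\zeta+1/2)}(1-e^{-\lambda/4})\cdot\tfrac57\ge\tfrac12e^{-b/2-\eta/8}.$$
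The policy $\pi_0(\cdot|E)$ thus has value at least
$$\tfrac14-\eta^{-1}\big(b/2+\eta/8+\log2\big)\ge\tfrac1{20}.$$
Consequently, under model $\theta$,
$$\Delta(\pi|x)\ge\max\big\{0,\ \tfrac1{20}-\mathbb E_{a\sim\pi}R_\theta(x,a)\big\}.\tag{3}$$

*Every query is weakly informative.* Let $\mathbb Q$ be the law of the interaction, including the learner's randomness, when all labels are fair coins. The likelihood ratio of model $\theta$ to $\mathbb Q$ after $t$ rounds is $L_t(\theta)=\prod_{s\le t}2\ell_s(\theta)$. Let $\tau_\theta$ be the first $t$ with $L_t(\theta)>N^{1/4}$.

Write $\mathbb P$ and $\mathbb E$ for the experiment in which $\theta$ is uniform and generates the labels. We claim that, for $j\in\{1,2\}$,
$$\mathbb E\Big[1\{t\le\tau_\theta\}\,\psi\big(a_t^j(x_t(\theta))\big)^2\Big]\le\frac2M.\tag{4}$$

To prove this, define
$$c_\theta=N^{-1}L_{t-1}(\theta)\,1\{t\le\tau_\theta\}\le N^{-3/4},\qquad m_i=\sum_{\theta:\,x_t(\theta)=i}c_\theta .$$
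The left side of (4) equals $\mathbb E_{\mathbb Q}\sum_im_i\psi(a_t^j(i))^2$. By the definition of $\mathcal A$, this is at most $\mathbb E_{\mathbb Q}\max_im_i$.

The numbers $c_\theta$ are determined before $x_t$ is drawn. Given them, each $m_i$ has mean $\bar m=M^{-1}\sum_\theta c_\theta$, and
$$\sum_i\mathrm{Var}(m_i)\le\sum_\theta c_\theta^2\le N^{-1/2}.$$
Now use $\max_im_i\le\bar m+(\sum_i(m_i-\bar m)^2)^{1/2}$ and $\mathbb E_{\mathbb Q}\sum_\theta c_\theta\le1$. This gives $\mathbb E_{\mathbb Q}\max_im_i\le M^{-1}+N^{-1/4}\le2/M$, which proves (4).

*The stopping time is late.* We have $\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(\frac12))\le4(r-\frac12)^2$. In both models, with $i=x(\theta)$,
$$4\big(P_\theta(x,a,a')-\tfrac12\big)^2\le\psi(a(i))^2+\psi(a'(i))^2.$$
Put $L=L_{T\wedge\tau_\theta}(\theta)$. The chain rule and (4) give $\mathbb E\log L\le4T/M$. Moreover, $\mathbb E(\log L)_-=\mathbb E_{\mathbb Q}[L(\log L)_-]\le1$. By Markov's inequality,
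$$\mathbb P(\tau_\theta\le T)\le\frac{4T/M+1}{\frac14\log N}\le\frac14\qquad\text{for } T\le T_0:=\Big\lfloor\frac{M\log N}{128}\Big\rfloor .$$

*Conclusion.* For $t\le T_0$, combine (3), (4) and Cauchy–Schwarz:
$$\mathbb E\,\Delta(\hat\pi_t|x_t)\ge\mathbb E\Big[1\{t\le\tau_\theta\}\big(\tfrac1{20}-R_\theta(x_t,a_t^1)\big)\Big]\ge\frac3{80}-\frac12\sqrt{\frac2M}\ge\frac1{40}.$$
Gaps are nonnegative, so the regret averaged over $\theta$ is at least $\min\{T,T_0\}/40$. Finally, $T_0=\Theta(\eta^2e^{b/2}\log N)$. ∎

### D.2 Proof of Theorem 4

*The instance.* Let $k=\lfloor\eta/2000\rfloor$ and $N=\lfloor e^{k/64}\rfloor$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^k$ with $\langle v_i,v_j\rangle\le\frac14$ for $i\ne j$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates this with probability at most $e^{-k/32}$, and a union bound applies.

Let $B$ be the unit ball and $\mathcal A=(0,1]\times B$. Give $\pi_0$ the log-concave density proportional to $s^k$ at $(s,z)$. Set $R_i=1-h_i$, where
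$$h_i(s,z)=\max\Big\{s,\ \ \tfrac12-\tfrac14\langle v_i,z\rangle,\ \ \max_{j\ne i}\langle v_j,z\rangle\Big\}.$$
These rewards are concave with values in $[0,1]$, so the defect is zero.

The caps $C_i=\{(s,z):\langle v_i,z\rangle\ge\frac78\}$ are disjoint, since $\|v_i+v_j\|\le\sqrt{5/2}<\frac74$. Let $G=\{s\ge\frac78\}\cup\bigcup_iC_i$.

*Envelope algorithms stay in $G$.* Outside $C_i$ we have $h_i\ge\frac{18}{64}$. On the set $\frac{63}{64}(0,v_i)+\frac1{64}\mathcal A$, which has $\pi_0$-mass $64^{-2k-1}$, we have $h_i\le\frac{17}{64}$. For nonempty $S$ and $R_S=\max_{i\in S}R_i$, it follows that
$$\pi_{R_S}\Big(\mathcal A\setminus\bigcup_{i\in S}C_i\Big)\le64^{2k+1}e^{-\eta/64}\le e^{-18k}.\tag{5}$$
Also $\pi_0(G^c)\le(7/8)^{k+1}$. Each action of an envelope algorithm therefore leaves $G$ with probability at most $1/N$.

*Queries in $G$ test one model at a time.* Let $h_0=\max\{s,\max_j\langle v_j,z\rangle\}$. On $G\setminus C_i$,
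$$\max\Big\{s,\ \max_{j\ne i}\langle v_j,z\rangle\Big\}\ge\tfrac78.$$
This exceeds both $\langle v_i,z\rangle$ and $\frac12-\frac14\langle v_i,z\rangle$. So $h_i=h_0$ on $G\setminus C_i$.

Run the algorithm with the same randomness under reward $R_i$ and under reward $1-h_0$. The two runs agree until an action falls in $G^c\cup C_i$. In the second run, the probability of this within $T$ rounds, averaged over $i$, is at most $2T(1/N+1/N)\le\frac14$.

The output $\hat\pi$ of the second run satisfies $\sum_i\hat\pi(C_i)\le1$. Hence, with $\mathbb E_i$ denoting expectation under $R_i$,
$$\frac1N\sum_i\mathbb E_i\,\hat\pi(C_i)\le\frac1N+\frac14\le\frac12.$$
By (5) and Fact E5, $\mathrm{KL}(\hat\pi\|\pi_{R_i})\ge18k\,\hat\pi(C_i^c)-\log2$. The expected gap is thus at least $(9k-\log2)/\eta$, which exceeds $1/250$ for large $\eta$. ∎

### D.3 Proof of Theorem 5

(i) Fix $\epsilon>0$. Split $\mathcal Z$ into the Voronoi cells of a finite net, fine enough that $I$ and all $r\in\mathcal C$ vary by at most $\epsilon$ on each cell. Every cell has nonempty relative interior and positive volume. By the large deviation principle, for all large $n$,
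$$\Big|\log\frac{\nu_n(C)}{\mathrm{vol}(C)}+nI(z)\Big|\le2\epsilon n\qquad\text{for all cells $C$ and } z\in C.$$
Proposition 2(c) gives $b\le2(2+\beta)\epsilon n$. Apply Theorem 2 and let $\epsilon\to0$.

(ii) *A barrier.* Since $I$ is not convex, it exceeds its chord somewhere on a segment. Pass to a connected component of the set where it does so. This yields $z_0\ne z_1$ such that $I$ lies strictly above its chord on the open segment between them.

Let $z_*$ be the midpoint and $\gamma=I(z_*)-\frac12(I(z_0)+I(z_1))>0$. Let $s$ be an affine function with $s(z_0)=0$ and $s(z_1)=1$, and put
$$h(z)=I(z_0)+\big(I(z_1)-I(z_0)+\gamma\big)s(z).$$
On the segment, $h-I\le\gamma s$. Its values at $z_0,z_*,z_1$ are $0,\ -\gamma/2,\ \gamma$.

*The class.* For $\rho\in\{0,1,2\}$, define the concave functions
$$u_\rho(z)=h(z)-\Lambda\,\mathrm{dist}(z,[z_0,z_1])-\rho\Lambda\big(s(z)-\tfrac12\big)_+ .$$
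Let $H^+=\{z\in\mathcal Z:s(z)\ge\frac12\}$ and $H^-=\{z\in\mathcal Z:s(z)\le\frac12\}$.

By compactness, as $\Lambda\to\infty$ each penalized maximum converges to the maximum over the points with zero penalty. So we can fix $\Lambda$ with
$$\max_{H^+}(u_1-I)\le-\gamma/4,\qquad \max_{H^-}(u_0-I)\le3\gamma/4 .$$
We also have $(u_1-I)(z_0)=0$ and $(u_0-I)(z_1)=\gamma$.

Choose $\beta$ so large that each $r_\rho=\frac12+u_\rho/\beta$ takes values in $[0,1]$. Take $\mathcal C=\{r_0,r_2\}$, with true reward $r_0$. The uniform average of the class is $r_1$.

*The trap.* Let $\pi^{(\rho)}$ be the Gibbs policy of $r_\rho\circ\phi_n$. By Fact E6, for large $n$,
$$\pi^{(1)}(\phi_n\in H^+)\le e^{-n\gamma/5},\qquad \pi^{(0)}(\phi_n\in H^-)\le e^{-n\gamma/5}.$$
By Fact E5, $\mathrm{KL}(\pi^{(1)}\|\pi^{(0)})\ge n\gamma/20$ for large $n$. So $\pi^{(1)}$ has gap at least $\gamma/(20\beta)$.

The two models agree outside $H^+$. Algorithm 1 therefore keeps uniform weights and plays $\pi^{(1)}$ until it samples a feature in $H^+$. With probability at least $\frac12$, this does not happen in the first $\lfloor e^{n\gamma/5}/4\rfloor$ rounds. The claim follows for any $c<\gamma/5$. ∎

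## E Auxiliary Lemmas

**E1 (Prékopa, 1973).** If $F:\mathbb R^m\times\mathbb R\to[0,\infty)$ is log-concave, then $u\mapsto\int F(z,u)\,dz$ is log-concave.

**E2 (Ville's inequality).** A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**E3 (Randomization; Kallenberg, 2002).** For every probability kernel $\nu(\cdot|z)$ into a standard Borel space, there is a measurable $\Psi$ such that $\Psi(z,U)\sim\nu(\cdot|z)$ when $U$ is uniform on $(0,1)$.

**E4 (Method of types; Cover and Thomas, 2006).** For $n$ i.i.d. draws from a distribution $q$ on $k$ symbols, an attainable frequency vector $z$ has probability between $(n+1)^{-k}e^{-n\mathrm{KL}(z\|q)}$ and $e^{-n\mathrm{KL}(z\|q)}$.

**E5 (Data processing).** For every event $E$, $\mathrm{KL}(\pi\|\pi')\ge\pi(E)\log(1/\pi'(E))-\log2$.

**E6 (Varadhan's lemma; Dembo and Zeitouni, 1998, Section 4.3).** In the setting of Section 5.3, for continuous $u$ and closed $H\subseteq\mathcal Z$,
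$$\limsup_n\tfrac1n\log\int_He^{nu}\,d\nu_n\le\max_H(u-I).$$
For $H=\mathcal Z$, the limit exists and equals the right side.
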